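# A Short Proof of the Regret Bound for Pricing and Stocking Under Contextual and Censored Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer who sets prices and stock levels from market signals must learn demand from sales that stockouts have censored. Han, Ding and Zhang (2026) state that an explore-then-commit algorithm for this problem has regret $\mathcal O(K\sqrt T\log T)$ when mean demand is a combination of $K$ basis functions and profit is strongly concave in price. We give a short, complete proof. One comparison of two maximizers controls price and stock together, and a one-line invariant replaces the queueing analysis of leftover inventory. The original paper mentions a condition on the size of demand but omits it from its assumptions. We show that such a condition is needed, and prove the theorem under the weakest possible one. The same argument covers the non-concave case.

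## 1 Introduction

Price and stock decisions interact. The price shifts demand, and the stock determines how much of that demand the seller sees. When market conditions change from round to round, the best stock level changes too, and yesterday's leftovers may exceed today's target.

Han, Ding and Zhang [2026], henceforth HDZ, study this problem over $T$ rounds. Their algorithm explores with ample stock, fits demand by least squares, and then acts greedily. Their main result, Theorem 4.1, bounds its regret by $\mathcal O(K\sqrt T\log T)$ under strong concavity.

A proof faces two difficulties. An estimation error $\delta$ must cost only $\mathcal O(\delta^2)$ per round, and carried-over inventory must not spoil this rate. Table 1 compares the proof sketched by HDZ with ours.

| Step | HDZ | This paper |
|---|---|---|
| Price error | Uniform estimate for the derivative of the optimized empirical profit | One comparison of maximizers |
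| Stock error | Separate estimate, using the price error | The same comparison |
| Smoothness | Twice differentiable profit, interior optimum | Bounded noise density |
| Carry-over | Two auxiliary processes and a waiting-time bound | A deterministic invariant |

*Table 1: The two proofs.*

Our contributions are the following.

1. **A shorter proof.** We obtain the bound for the same algorithm, with the same dependence on $K$ and $T$ (Theorem 1). After one standard concentration step, the argument is deterministic.
2. **Slightly better rates.** The same lemmas give expected regret $\mathcal O(K\sqrt{T\log T})$ with concavity and $\mathcal O((KT)^{2/3}(\log T)^{1/3})$ without it (Theorems 1 and 2).
3. **The exact feasibility condition.** With only its printed assumptions, HDZ's theorem is false. We prove it whenever the benchmark respects the inventory constraint. Otherwise every policy has linear regret (Section 5).

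The proof occupies Section 4.1 and uses no result of HDZ. We do not treat their lower bound.

### 1.1 Related Work

**Joint pricing and inventory control.** Learning without contexts was studied by Chen, Chao and Ahn [2019] and, under censoring, by Chen, Chao and Shi [2021] and Chen, Wang and Zhou [2024]. The model and algorithm below are due to HDZ. Han, Liang, Lin, Ding and Zhang [2026] treat nonparametric contextual demand without carry-over.

**Inventory carry-over.** HDZ's queueing argument follows Huh and Rusmevichientong [2009]. Our feasibility condition is the classical one under which a myopic policy is optimal [Veinott, 1965]. Waiting for demand to absorb excess stock is a standard device; see Chen, Chao and Ahn [2019].

**Stability of maximizers.** Under quadratic growth, a perturbation with Lipschitz constant $\delta$ moves a maximizer by $\mathcal O(\delta)$. This principle is well known [Bonnans and Shapiro, 2000, Proposition 4.32]. We apply it to price and safety stock jointly, and include its one-line proof. Lyu et al. [2024] use a related gradient argument for the newsvendor problem.

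**Notations.** We write $u^+=\max\{u,0\}$ and $\|\cdot\|$ for the Euclidean norm. Positive constants $c,C$ may change from line to line. They depend only on the parameters $b,h,\mathcal P,B,\sigma,\underline\epsilon,\overline\epsilon,\bar f,\kappa_1,\kappa_2,\kappa_3$ defined below, and not otherwise on $K$ or $T$. "Large $T$" means that $T$ exceeds such a constant.

## 2 Basic Setting

**Decision dynamics.** In round $t$ the seller holds stock $I_t$, with $I_1=0$, and sees an i.i.d. context $x_t$. The seller picks a price $p_t\in\mathcal P=[p_{\min},p_{\max}]\subset[0,\infty)$ and a level $y_t\ge I_t$. Demand is $D_t=\lambda(x_t,p_t)+\epsilon_t$, but only $\min\{D_t,y_t\}$ is observed. The next stock is $I_{t+1}=\rho(y_t-D_t)^+$, where $\rho\in[0,1]$.

The noises are i.i.d. and independent of the contexts and of the seller's randomization. They have mean zero, distribution function $F$ and density $f$.

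**Full information benchmark.** Let $h>0$ be the holding cost and $b\ge0$ the lost-sales cost, with $b+p_{\min}>0$. For $D=\lambda(x,p)+\epsilon$, the expected profit is
$$Q(x,p,y)=\mathbb E\big[p\min\{D,y\}-b(D-y)^+-h(y-D)^+\big].$$
In terms of the safety stock $z=y-\lambda(x,p)$, it equals
$$H(x,p,z)=p\lambda(x,p)-(b+p)\int_z^\infty(1-F)-h\int_{-\infty}^zF. \tag{1}$$
Hence
$$\partial_zH=(b+p+h)\big(\tau(p)-F(z)\big),\qquad \tau(p)=\frac{b+p}{b+p+h}, \tag{2}$$
and $z^*(p)=F^{-1}(\tau(p))$ is optimal at price $p$.

Put $G(x,p)=H(x,p,z^*(p))$. The benchmark uses $p_t^*\in\arg\max_pG(x_t,p)$, $z_t^*=z^*(p_t^*)$ and $y_t^*=\lambda(x_t,p_t^*)+z_t^*$. The regret is
$$\mathcal R(T)=\sum_{t=1}^Tr_t,\qquad r_t=Q(x_t,p_t^*,y_t^*)-Q(x_t,p_t,y_t).$$

**Assumptions.**

**(A1)** We have $\lambda=\theta^{*\top}\phi$ for a known basis $\phi=(\lambda_1,\dots,\lambda_K)^\top$. Each of $\lambda,\lambda_1,\dots,\lambda_K$ is bounded by $B$ in absolute value and is $B$-Lipschitz in $p$. The noise is bounded and demand is nonnegative.

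Let $[\underline\epsilon,\overline\epsilon]$ be the smallest interval carrying the noise, and let $W=\overline\epsilon-\underline\epsilon$. Then $\underline\epsilon<0<\overline\epsilon$ and $D_t\ge\epsilon_t-\underline\epsilon$. Since $-bB-hy\le Q(x,p,y)\le p_{\max}B$ for $y\ge0$,
$$0\le r_t\le C(1+y_t). \tag{3}$$

**(A2)** We have $f\le\bar f$. For every $p\in\mathcal P$, we have $f\ge\kappa_2>0$ within distance $\kappa_1>0$ of $z^*(p)$.

**(A3)** The benchmark is feasible: $\rho(z_t^*-\epsilon_t)^+\le y_{t+1}^*$ almost surely.

The two sides in (A3) are independent, so a constant $m\ge0$ separates them:
$$\rho(z_t^*-\epsilon_t)^+\le m\le y_t^*\qquad\text{almost surely, for all }t. \tag{4}$$

**Relation to the assumptions of HDZ.** The linear model, bounded noise and lower bound on $f$ are their Assumptions 1 and 3. The upper bound on $f$ follows from their Assumption 6, that $Q$ is twice continuously differentiable, by (2). They use regularity of the basis without listing it, when they bound the fitted profit and its price derivative by the estimation error.

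After their Assumption 3, HDZ say in words that demand must exceed a range of the noise, but they give no formula. The natural reading is
$$\lambda(x,p)+\underline\epsilon\ge W\qquad\text{for all }x,p. \tag{5}$$
This implies nonnegative demand and (4) with $m=W$. Whatever reading was intended, assuming (A3) loses nothing, because the theorem's conclusion implies it (Proposition 1).

Finally, let $\sigma$ be the smallest positive eigenvalue of $\Sigma=\mathbb E[\phi(x,p)\phi(x,p)^\top]$, with $p$ uniform on $\mathcal P$. By continuity in $p$, for almost every $x$ all the vectors $\phi(x,p)$ lie in the range of $\Sigma$. Working in that subspace, we may assume that $\Sigma\succeq\sigma I$.

## 3 Algorithm Design

We write $n$ for the exploration length, which HDZ call $T_0$. If $n\ge T$, the algorithm only explores.

> **Algorithm 1 (HDZ).**
>
> 1. For $t\le n$, draw $p_t$ uniformly from $\mathcal P$ and set $y_t=\log T$.
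> 2. Regress the sales on $\phi_t=\phi(x_t,p_t)$ by least squares. This gives $\hat\theta$, $\hat\lambda=\hat\theta^\top\phi$ and residuals $\eta_1,\dots,\eta_n$.
> 3. Let $\hat F$ be the empirical distribution function of the residuals, and put $\hat z(p)=\inf\{u:\hat F(u)\ge\tau(p)\}$. Define $\hat H$ by (1), with $\hat\lambda,\hat F$ in place of $\lambda,F$.
> 4. For $t>n$, choose $p_t\in\arg\max_p\hat H(x_t,p,\hat z(p))$. Put $\hat z_t=\hat z(p_t)$ and $\hat y_t=\hat\lambda(x_t,p_t)+\hat z_t$, and set $y_t=\max\{\hat y_t,I_t\}$.

Formula (2), with $\hat F$ in place of $F$, gives the right derivative of $\hat H$ in $z$. So $\hat z(p)$ maximizes $\hat H(x,p,\cdot)$, and **the pair $(p_t,\hat z_t)$ maximizes $\hat H(x_t,\cdot,\cdot)$ jointly**.

For bounds in expectation we also consider the *capped* algorithm, which uses $\min\{\hat y_t,T\}$ as its target.

## 4 Regret Analysis

### 4.1 Strongly Concave Revenue Function

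HDZ assume $\partial_p^2G\le-\kappa_3<0$. We need only the following consequence, and the optimal price may lie on the boundary.

**(A4)** If $p^*$ maximizes $G(x,\cdot)$, then $G(x,p^*)-G(x,p)\ge\frac{\kappa_3}2(p-p^*)^2$ for all $p\in\mathcal P$.

**Theorem 1.** *Assume (A1)–(A4). Let $T\ge2$ and $n=\lceil K\sqrt T\rceil$.*

*(a) With probability at least $1-CT^{-4}$, Algorithm 1 satisfies*
$$\mathcal R(T)\le CK\sqrt T\log T.$$

*(b) The capped algorithm satisfies the same bound in expectation. With $n=\lceil K\sqrt{T/\log T}\rceil$ instead, it satisfies $\mathbb E\mathcal R(T)\le CK\sqrt{T\log T}$.*

Part (a) is HDZ's Theorem 4.1, whose supporting estimates likewise exclude an event of probability $\mathcal O(n^{-4})$. Without a cap, an exceptional event is unavoidable (Example 2).

If $n\ge T$, the theorem follows from (3). If $T$ is bounded, (a) is vacuous for a large $C$, and (b) follows from (3). So let $n<T$ and let $T$ be large. In particular $\log T\ge B+W$, so no exploration round is censored.

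**The estimation error.** Let $F_n$ be the empirical distribution function of $\epsilon_1,\dots,\epsilon_n$. We measure all errors by the single number
$$\delta=\|F_n-F\|_\infty+B\sqrt K\,\|\hat\theta-\theta^*\|.$$
By Cauchy–Schwarz, $\hat\lambda-\lambda$ is bounded by $\delta$ and is $\delta$-Lipschitz in $p$. Thus $|\eta_s-\epsilon_s|\le\delta$ for $s\le n$. This gives $\int|\hat F-F_n|\le\delta$ and $F_n(u-\delta)\le\hat F(u)\le F_n(u+\delta)$. Since $\hat z_t$ is one of the residuals, we obtain
$$\hat z_t\in[\underline\epsilon-\delta,\overline\epsilon+\delta],\qquad \int|\hat F-F|\le(1+W)\delta,\qquad \|\hat F-F\|_\infty\le(1+\bar f)\delta. \tag{6}$$

Extend the noise sequence beyond $T$ if necessary, and let $\mathcal E$ be the event that
$$\sum_{s\le n}\phi_s\phi_s^\top\succeq\frac{n\sigma}2I\qquad\text{and}\qquad\sum_{n<t\le2n}(\epsilon_t-\underline\epsilon)\ge\log T.$$

**Lemma 1 (Concentration).** *Let $KT^{1/3}\le n<T$, with $T$ large. Then $\mathbb P(\mathcal E^c)\le T^{-4}$, we have $\delta\le CK$ on $\mathcal E$, and*
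$$\mathbb P\big(\mathcal E\cap\{\delta>CKu/\sqrt n\}\big)\le4e^{-u^2}\qquad\text{for all }u>0.$$

*Proof.* We use three standard inequalities.

- *Matrix Chernoff* [Tropp, 2012, Theorem 1.1]. Let $S$ be a sum of independent positive semidefinite matrices of dimension at most $K$ and norm at most $R$, with $\mathbb ES\succeq\mu I$. Then $S\succeq\frac\mu2I$ with probability at least $1-Ke^{-\mu/(8R)}$.
- *Hoeffding for vectors* [Pinelis, 1994, Theorem 3.5]. A sum of $n$ independent centered vectors of norm at most $R$ has norm at least $Ru\sqrt{2n}$ with probability at most $2e^{-u^2}$.
- *Dvoretzky–Kiefer–Wolfowitz* [Massart, 1990]. We have $\mathbb P(\|F_n-F\|_\infty>u/\sqrt{2n})\le2e^{-u^2}$.

Since $\|\phi_s\|^2\le KB^2$ and $\log T\le n|\underline\epsilon|/2$, the first two give $\mathbb P(\mathcal E^c)\le Ke^{-cn/K}+2e^{-cn}\le T^{-4}$. On $\mathcal E$, the normal equations give
$$\|\hat\theta-\theta^*\|\le\frac2{n\sigma}\Big\|\sum_{s\le n}\epsilon_s\phi_s\Big\|.$$
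Each summand has norm at most $WB\sqrt K$, so $\delta\le CK$. The second and third inequalities give the tail bound. ∎

**The recommended decision.** The next lemma treats price and stock at once.

**Lemma 2 (Comparison).** *For $t>n$, each of $|p_t-p_t^*|$, $|\hat z_t-z_t^*|$ and $|\hat z_t-z^*(p_t)|$ is at most $C\delta$. Moreover, $G(x_t,p_t^*)-G(x_t,p_t)\le C\delta^2$.*

*Proof.* We suppress $x_t$ and put $Z=[\underline\epsilon-1,\overline\epsilon+1]$. For $z\in Z$, (A2) gives
$$|F(z)-\tau(p)|\ge\kappa_2\min\{\kappa_1,|z-z^*(p)|\}\ge c|z-z^*(p)|.$$
Taking $z=z^*(p')$ shows that $z^*(\cdot)$ is $C$-Lipschitz, because $\tau$ is. Integrating (2) shows that $G(p)-H(p,z)\ge c(z-z^*(p))^2$. These two facts and (A4) give
$$H(p_t^*,z_t^*)-H(p,z)\ge c\big(|p-p_t^*|+|z-z_t^*|\big)^2\qquad\text{on }\mathcal P\times Z. \tag{7}$$

By (1), the error $\Delta=\hat H-H$ is
$$\Delta(p,z)=p(\hat\lambda-\lambda)(p)+(b+p)\int_z^\infty(\hat F-F)-h\int_{-\infty}^z(\hat F-F). \tag{8}$$
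Its first term is $C\delta$-Lipschitz. The others are $C\delta$-Lipschitz in $p$ by the integral bound in (6), and in $z$ by the uniform bound.

Let $d=|p_t-p_t^*|+|\hat z_t-z_t^*|$. Since $(p_t,\hat z_t)$ maximizes $\hat H$,
$$H(p_t^*,z_t^*)-H(p_t,\hat z_t)\le\Delta(p_t,\hat z_t)-\Delta(p_t^*,z_t^*)\le C\delta d. \tag{9}$$
If $\delta\le1$, then $\hat z_t\in Z$. The left side is then at least $cd^2$ by (7), so $d\le C\delta$. If $\delta>1$, then $d\le p_{\max}+W+\delta\le C\delta$ directly.

The bound on $|\hat z_t-z^*(p_t)|$ follows because $z^*(\cdot)$ is Lipschitz. The last claim follows from (9) and $G(p_t)\ge H(p_t,\hat z_t)$. ∎

**The implemented decision.** Overshoots cannot accumulate, because nothing is ordered in a round whose stock exceeds the target.

**Lemma 3 (Carry-over).** *Suppose that $\mathcal E$ holds and that, for some $m,\gamma\ge0$,*
$$\rho(\hat y_t-D_t)^+\le m+\gamma\quad\text{and}\quad\hat y_t\ge m-\gamma\qquad\text{for all }t>n.$$
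*Then $0\le y_t-\hat y_t\le2\gamma$ for all $t>2n$.*

*Proof.* For $t>n$, either $y_t=\hat y_t$ or $y_t=I_t$. In both cases
$$I_{t+1}\le\max\{m+\gamma,\ I_t-D_t\}.$$
Since $I_{n+1}\le\log T$ and demand is nonnegative, induction gives
$$I_t\le\max\Big\{m+\gamma,\ \log T-\sum_{n<s<t}D_s\Big\}.$$
For $t>2n$, the second entry is at most zero on $\mathcal E$. Hence $y_t-\hat y_t=(I_t-\hat y_t)^+\le2\gamma$. ∎

**Proof of Theorem 1.** Work on $\mathcal E$. By Lemma 2 and (A1), $\hat y_t-D_t$ is within $C\delta$ of $z_t^*-\epsilon_t$, and $\hat y_t$ is within $C\delta$ of $y_t^*$. By (4), Lemma 3 applies with $\gamma=C\delta$.

For $t>2n$, the implemented safety stock $z_t=y_t-\lambda(x_t,p_t)$ is therefore within $C\delta$ of $\hat z_t$, and hence of $z^*(p_t)$. Integrating (2) with $f\le\bar f$ and using Lemma 2, we get
$$r_t\le G(x_t,p_t^*)-G(x_t,p_t)+C\big(z_t-z^*(p_t)\big)^2\le C\delta^2.$$

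For the first $2n$ rounds, note that every target is at most $B+W+2\delta$ and that stock rises only through orders. So $y_t\le\log T+2\delta$, and (3) gives $r_t\le C(\log T+\delta)$. Summing, and using $\delta\le1+\delta^2$,
$$\mathcal R(T)\le C\big(n\log T+T\delta^2\big)\qquad\text{on }\mathcal E. \tag{10}$$

Both choices of $n$ satisfy $n\ge KT^{1/3}$. Lemma 1 with $u=2\sqrt{\log T}$ shows that, with probability at least $1-5T^{-4}$, the event $\mathcal E$ holds and $\delta^2\le CK^2(\log T)/n$. Substituting in (10) proves (a).

For (b), the cap is inactive on $\mathcal E$, where $\hat y_t\le CK\le CT^{2/3}\le T$. Off $\mathcal E$, the capped regret is at most $CT^2$ by (3). Integrating the tail bound in Lemma 1 gives $\mathbb E[\delta^2\mathbf 1_{\mathcal E}]\le CK^2/n$. Therefore
$$\mathbb E\mathcal R(T)\le C\big(n\log T+K^2T/n\big),$$
which gives both claims. ∎

### 4.2 Non-concave Revenue Function

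Without concavity, the chosen price need not be close to the optimal one, so we use the demand condition (5). The following result corresponds to HDZ's Theorem 4.3, which has $(\log T)^{1/2}$ in place of $(\log T)^{1/3}$.

**Theorem 2.** *Assume (A1) and (5), and let $n=\lceil(KT/\log T)^{2/3}\rceil$. There is an event $\mathcal E$ of probability at least $1-CT^{-4}$ such that Algorithm 1 satisfies*
$$\mathbb E[\mathcal R(T)\mathbf 1_{\mathcal E}]\le C(KT)^{2/3}(\log T)^{1/3}.$$
*For the capped algorithm, the indicator can be dropped.*

*Proof.* As before, we may take $T$ large and $n<T$. Then $K\le\sqrt T\log T$, so $n/K\ge\sqrt T/\log T\ge T^{1/3}$, and Lemma 1 applies.

The first two bounds in (6) do not use (A2). The first, with (5), gives $\hat y_t-D_t\le W+2\delta$ and $\hat y_t\ge W-2\delta$. By Lemma 3, $|z_t-\hat z_t|\le5\delta$ on $\mathcal E$ for $t>2n$.

The second, with (8), gives $\|\Delta\|_\infty\le C\delta$. Since $H$ is $C$-Lipschitz in $z$, the first inequality in (9) yields $r_t\le C\delta$ for $t>2n$. The first $2n$ rounds are bounded as before, so $\mathcal R(T)\le C(n\log T+T\delta)$ on $\mathcal E$.

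Lemma 1 gives $\mathbb E[\delta\mathbf 1_{\mathcal E}]\le CK/\sqrt n$, and the bound follows. The cap is handled as in Theorem 1. ∎

## 5 Limits of the Statement

This section is not needed for the proofs above. It shows that neither (A3) nor the exceptional event can be removed from Theorem 1(a).

**Proposition 1.** *Assume (A1), (A2) and (A4). If (A3) fails, there is $a>0$ such that every admissible policy has $\mathbb P(\mathcal R(T)\ge aT)\to1$.*

*Proof.* Put $V_t=\rho(z_t^*-\epsilon_t)^+-y_{t+1}^*$, and choose $v>0$ with $\mathbb P(V_1>v)>0$. For any policy, let $z_t=y_t-\lambda(x_t,p_t)$ and $d_t=|p_t-p_t^*|+|z_t-z_t^*|$. The constraint $y_{t+1}\ge\rho(z_t-\epsilon_t)^+$ gives $V_t\le C(d_t+d_{t+1})$.

By (7), $r_t\ge c\min\{1,d_t^2\}$. This holds also for $z_t\notin Z$, since moving $z_t$ to the nearest endpoint of $Z$ increases $H$. Thus $V_t>v$ forces $r_t+r_{t+1}\ge c\min\{1,v^2\}$. The variables $V_1,V_3,V_5,\dots$ are i.i.d. and do not depend on the policy, so the law of large numbers finishes the proof. ∎

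**Example 1: the printed assumptions of HDZ do not imply (A3).** Take $\rho=1$, $b=1$, $h=2$ and $\mathcal P=[1,1.03]$, with $x$ uniform on $\{1.01,1.02\}$. Choose a smooth, mean-zero density, positive exactly on $(-1,1)$, with $F(0)=\tau(1.01)$ and $F(1/2)=\tau(1.02)$. Both values are close to $1/2$, so two bumps near $\pm3/4$ over a thin positive floor will do.

Let $\ell(p)=p\lambda(x,p)-G(x,p)$. By (1), this function does not depend on $\lambda$ or $x$, and it is smooth and $2$-Lipschitz. Take $K=1$ and
$$\lambda(x,p)=\frac{\alpha+\ell(p)-(p-x)^2}{p},$$
with $\alpha$ chosen so that $\min\lambda=1$. Then $G(x,p)=\alpha-(p-x)^2$. All the printed assumptions of HDZ hold, as do (A1), (A2) and (A4).

The numerator varies by less than $0.07$, so $\lambda\le1.1$. At context $1.01$ the benchmark therefore stocks at most $1.1$. After context $1.02$ it leaves $(1/2-\epsilon)^+$, which exceeds $1.1$ with positive probability. So (A3) fails, and every policy has linear regret.

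**Example 2: without a cap, expected regret can be infinite.** Take any instance satisfying (A1)–(A4) whose mean demand $\lambda(p)$ ignores the context. Use the basis $(\lambda(p),x)$, so that $\theta^*=(1,0)$, and let $\mathbb P(x\le u)=1/\log(e/u)$ for $u\in(0,1]$. Fix a large $T$ and $2\le n<T$. The maximum $M=\max_{s\le n}x_s$ has $\mathbb E[1/M]=\infty$, because $\mathbb P(1/M\ge w)=(\log ew)^{-n}$ for $w\ge1$.

Let $v$ be the component of $(x_s)_{s\le n}$ orthogonal to $(\lambda(p_s))_{s\le n}$. Almost surely $0<\|v\|\le\sqrt nM$ and $\hat\theta_2=\sum_sv_s\epsilon_s/\|v\|^2$. Given the contexts and prices, $\hat\theta_2$ is centered, and Jensen's inequality gives
$$\mathbb E\big[\hat\theta_2^+\mid(x_s,p_s)_{s\le n}\big]\ge\frac{\|v\|_\infty\,\mathbb E|\epsilon|}{2\|v\|^2}\ge\frac{\mathbb E|\epsilon|}{2nM}.$$

The fitted values and residuals are at most $C\sqrt n$ in absolute value, and $\lambda\ge|\underline\epsilon|$. Hence $|\hat\theta_1|\le C(\sqrt n+M|\hat\theta_2|)$. When $M\le c$ and $x_{n+1}\ge1/2$, it follows that $y_{n+1}\ge\hat\theta_2^+/4-C\sqrt n$. So $\mathbb Ey_{n+1}=\infty$. Since $r_{n+1}\ge hy_{n+1}-C$, the expected regret is infinite.

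## 6 Conclusion

The regret bound of Han, Ding and Zhang rests on two elementary facts. In the coordinates of price and safety stock, the fitted profit is a small Lipschitz perturbation of a function with quadratic growth. Excess inventory cannot build up, because no order is placed while it lasts. Together they give the bound exactly when the myopic benchmark is feasible.

When the benchmark is infeasible, the natural comparator is the optimal dynamic policy. It would be interesting to know whether an equally short argument gives $\tilde{\mathcal O}(\sqrt T)$ regret against it.

## References

- J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.
- B. Chen, X. Chao and H.-S. Ahn. Coordinating pricing and inventory replenishment with nonparametric demand learning. *Operations Research* 67(4), 2019.
- B. Chen, X. Chao and C. Shi. Nonparametric learning algorithms for joint pricing and inventory control with lost sales and censored demand. *Mathematics of Operations Research* 46(2), 2021.
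- B. Chen, Y. Wang and Y. Zhou. Optimal policies for dynamic pricing and inventory control with nonparametric censored demands. *Management Science* 70(5), 2024.
- Z. Han, Z. Ding and J. Zhang. Learning to price and stock under contextual and censored demand. arXiv:2609.06083, 2026.
- Z. Han, J. Liang, R. Lin, Z. Ding and J. Zhang. Nonparametric contextual pricing and inventory learning under censored demand. arXiv:2608.30944, 2026.
- W. T. Huh and P. Rusmevichientong. A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research* 34(1), 2009.
- J. Lyu, S. Yuan, B. Zhou and Y. Zhou. Regret optimality of sample average approximation for data-driven newsvendor problems: A general optimization perspective. arXiv:2407.04900, 2024.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18(3), 1990.
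- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22(4), 1994. arXiv:1208.2200.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12(4), 2012. arXiv:1004.4389.
- A. F. Veinott, Jr. Optimal policy for a multi-product, dynamic, nonstationary inventory problem. *Management Science* 12(3), 1965.
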